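# Deterministic Identification over the Poisson Channel: The Strong Converse Exponent, and the Code Size to Within One Bit per Channel Use for Small Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study deterministic identification (DI) over the discrete-time Poisson channel (DTPC) with positive dark current, under peak and average power constraints. For codebooks of size $2^{(n\log n)R}$, the DI capacity is known to be $1/2$. We sharpen this result in two ways. First, for every fixed rate $R>0$, the least possible sum of the two maximal error probabilities is $\exp(-\Theta(n^{1-2R}))$. Above capacity the sum is therefore $1-\Theta(n^{1-2R})$. This determines the strong converse exponent, which is twice the value given by the minimum distance argument. Second, for fixed error probabilities below an absolute constant, we give explicit upper and lower bounds on the logarithm of the optimal codebook size that differ by less than $0.96$ bit per channel use as $n\to\infty$. Both converse bounds are obtained by displacing the codewords before counting them.*

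## I. Introduction

A receiver in a molecular communication (MC) system often needs to know only whether one particular event has occurred. This is the identification problem of Ahlswede and Dueck [2]. If the transmitter has no source of randomness and the receiver counts molecules, the standard model is DI over the DTPC [1].

The capacity of this model is now known, but it is a coarse measure. It depends neither on the molecule budget nor on the tolerated errors, and it leaves a factor $2^{o(n\log n)}$ in the codebook size undetermined. It also does not say how fast identification deteriorates above capacity. This paper addresses both questions.

### A. Related Work on Identification Capacity

Salariseddigh et al. [1] showed that DI codebooks for the DTPC grow as $2^{(n\log n)R}$, and that the capacity lies between $1/4$ and $3/2$. Colomer, Deppe, Boche, and Winter [3] lowered the upper bound to $1/2$ for all fixed error probabilities with sum below one.

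For Gaussian channels, the galaxy codes of [4] reached rate $3/8$. Rate $1/2$ was then attained with layered spherical codes [5] and with lattices [7]. The layered construction was carried over to Bernoulli and Poisson channels in [6], which established that the DI capacity of the DTPC is $1/2$. That paper is the closest earlier work.

Below capacity, the tradeoff between rate and reliability was introduced in [8] and matched to leading order in [5], [6]. A term linear in $n$ is computed in [9] for a Gaussian multi-antenna scheme whose leading coefficient is smaller than that of the converse. All converse bounds for the DTPC that we know of compare two codewords at a time and then apply a packing bound.

### B. Contributions

For the model of [1], we prove the following.

- **Error at every rate.** We determine the logarithm of the optimal total error up to a constant factor at every positive rate. Above capacity, the total error is $1-\Theta(n^{1-2R})$. Below capacity, the result refines the known leading-order tradeoff.
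- **Codebook size.** For sufficiently small fixed errors, we confine the linear term of the logarithm of the optimal size to an explicit interval shorter than $0.96$ bit per channel use. The upper bound holds for all fixed positive errors with sum below one.

The converse proofs use the fact that a single decoding set must reject all neighbors of a codeword simultaneously. This pushes the neighbors to one side, so the codewords can be moved apart.

Several ingredients are borrowed. Layered codebooks with projection tests come from [4]–[6]. Our expurgation of points near cell boundaries is modeled on padded random partitions [10]. The square-root embedding of output distributions is used in [3]. Our two displacements are modeled on Minty's transformation [11] and the Moreau envelope [12]. We also use the I-MMSE identity [13], [14], and the idea that Gaussian observations make a posterior concentrate [15], [16].

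### C. Organization

Section II gives the model. Section III states and proves the results, and Section IV concludes. Three lemmas are proved in the appendices.

### D. Notations

We write $\log$ for the binary and $\ln$ for the natural logarithm. Information is measured in nats unless bits are specified. The Euclidean norm of a vector and the operator norm of a linear map are both written $\|\cdot\|$. The orthogonal projection onto a subspace $V$ is $P_V$, and $\Phi$ is the standard normal distribution function. Asymptotic notation refers to $n\to\infty$ with the channel fixed. A ball of radius $r$ in $\mathbb R^n$ has volume $(2\pi er^2/n)^{n/2}e^{O(\ln n)}$.

## II. System Model and Preliminaries

### A. System Model

On input $\mathbf u=(u_1,\dots,u_n)$, the receiver observes independent counts
$$Y_t\sim\mathrm{Pois}(\mu_t),\qquad \mu_t=\rho u_t+\lambda .$$
The gain $\rho>0$ and the dark current $\lambda>0$ are fixed. Inputs satisfy $0\le u_t\le P_{\max}$ and $\frac1n\sum_tu_t\le P_{\rm ave}$, where $0<P_{\max},P_{\rm ave}<\infty$.

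We mostly use the coordinates $\theta_t=2\sqrt{\mu_t}$. The admissible inputs then form the set
$$\Theta_n=\{\boldsymbol\theta\in\mathcal J^n:\|\boldsymbol\theta\|^2\le n\bar P\},\qquad \mathcal J=\big[2\sqrt\lambda,\,2\sqrt{\lambda+\rho P_{\max}}\big],\qquad \bar P=4(\lambda+\rho P_{\rm ave}).$$
For two inputs with $\boldsymbol\Delta=\boldsymbol\theta'-\boldsymbol\theta$,
$$\frac{\mu_t'-\mu_t}{\sqrt{\mu_t}}=\Delta_t+\frac{\Delta_t^2}{2\theta_t},\qquad \|\boldsymbol\mu'-\boldsymbol\mu\|^2\ge\lambda\|\boldsymbol\Delta\|^2. \tag{1}$$
Let $h$ be the largest differential entropy of a density on $\mathcal J$ with second moment at most $\bar P$.

### B. DI Coding for the DTPC

**Definition 1.** An $(L,n,\lambda_1,\lambda_2)$ DI code consists of admissible inputs $\mathbf u_1,\dots,\mathbf u_L$ and sets $\mathcal D_1,\dots,\mathcal D_L\subset\mathbb N_0^n$ such that
$$\Pr(\mathbf Y\notin\mathcal D_i\mid\mathbf u_i)\le\lambda_1,\qquad \Pr(\mathbf Y\in\mathcal D_i\mid\mathbf u_j)\le\lambda_2\qquad(i\ne j).$$
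These are the type I and type II errors. We denote the largest possible $L$ by $L^*(n,\lambda_1,\lambda_2)$. We denote by $\Lambda(n,R)$ the infimum of $\lambda_1+\lambda_2$ over codes with $L\ge2^{(n\log n)R}=n^{Rn}$.

## III. DI Performance of the DTPC

We state the results first, and then prove achievability and the converse.

### A. Main Results

**Theorem 1.** There are constants $c,C>0$, depending only on $\rho,\lambda,P_{\max},P_{\rm ave}$, such that for every $R>0$ and all sufficiently large $n$,
$$\exp\big(-Cn^{1-2R}\big)\le\Lambda(n,R)\le\exp\big(-cn^{1-2R}\big).$$
The threshold on $n$ is uniform for $R$ in compact subsets of $(0,\infty)$. In particular, $1-\Lambda(n,R)=\Theta(n^{1-2R})$ for every fixed $R>1/2$.

**Theorem 2.** Fix $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. Put $z_i=\Phi^{-1}(1-\lambda_i)$, $z=z_1+z_2>0$, and
$$B_n=\frac n2\ln\frac{n}{2\pi ez^2}+nh .$$

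(a) We have
$$\ln L^*(n,\lambda_1,\lambda_2)\le B_n-\frac n2\ln\big(4e^{7/12}\big)+o(n).$$

(b) There is an absolute constant $\lambda_0>0$ such that, if $\lambda_1,\lambda_2\le\lambda_0$, then
$$\ln L^*(n,\lambda_1,\lambda_2)\ge B_n-\frac n2\ln27-o(n).$$

*Proof.* The codes are constructed in Section III-B, and the converse bounds are proved in Section III-C. ∎

Some comments will help to interpret these results.

**Scale:** Theorem 1 contains the capacity $1/2$ as the rate at which the exponent $1-2R$ changes sign. Theorem 2 describes the next term at that rate. Its bounds differ by $\frac12\log\big(27/(4e^{7/12})\big)<0.96$ bit per channel use.

**Budget for Molecule Release:** The channel and both power constraints enter Theorem 2 only through $h$. For example, if $P_{\rm ave}\ge P_{\max}$, then $e^h=2\sqrt{\lambda+\rho P_{\max}}-2\sqrt\lambda$.

**Comparison with Sphere Packing:** The number $z$ is the distance needed to test between two points in unit Gaussian noise with errors $\lambda_1,\lambda_2$. By Lemma 3 below, a maximal $z$-separated subset of $\Theta_n$ has at least $e^{B_n-o(n)}$ points. Theorem 2(a) shows that every DI code falls short of such a packing by more than $1.42$ bits per channel use asymptotically. Similarly, the minimum distance argument above capacity gives only $1-\Lambda=O(n^{1/2-R})$.

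**Range of Errors:** We do not optimize $\lambda_0$. Whenever $\lambda_1\le1/2$ and $z>1$, the proof gives (b) with $27$ replaced by the product (2), evaluated at $\omega_k=1+2(k+1)/z$.

The constant $h$ enters the proofs through the following standard estimates.

**Lemma 3.** We have $\mathrm{Vol}(\Theta_n)\ge e^{nh-o(n)}$. If $\mathbf X\in\Theta_n$ and $\mathbb E\|\mathbf Z-\mathbf X\|^2=O(1)$, then the differential entropy of $\mathbf Z$ is at most $nh+o(n)$.

*Proof.* See Appendix A. ∎

### B. Achievability

#### Codebook construction

Let $F_0,F_1,F_2,\ldots=3,5,8,\ldots$ be consecutive Fibonacci numbers, and let $S_k=\sum_{j<k}F_j^2$. For a sequence $\omega$ of at most polynomial growth with $0<\omega_k<F_k$, define
$$\Gamma(\omega)=(2F_0\omega_0-\omega_0^2)\prod_{k\ge1}\Big(1+\frac{2F_k\omega_k-\omega_k^2}{S_k}\Big)<\infty. \tag{2}$$

**Lemma 4.** Fix such an $\omega$ and a constant $C_0$. Let $\mathcal Q\subset\mathbb R^n$ be a measurable subset of the ball of radius $C_0\sqrt n$ about the origin, and let $n^{-C_0}\le d\le C_0\sqrt n$. There are $m=O(\ln n)$ and a set $\mathcal C\subset\mathcal Q$ with
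$$|\mathcal C|\ge\mathrm{Vol}(\mathcal Q)\Big(\frac{n}{2\pi e\,\Gamma(\omega)d^2}\Big)^{n/2}e^{-o(n)}$$
that have the following property. Each $\mathbf x\in\mathcal C$ has unit vectors $\mathbf v_0(\mathbf x),\dots,\mathbf v_{m-1}(\mathbf x)$ with $\|\mathbf v_k\|_\infty\le3\sqrt{\ln n/n}$, and for every other $\mathbf x'\in\mathcal C$ there is a $k$ such that
$$\langle\mathbf v_k(\mathbf x),\mathbf x'-\mathbf x\rangle\le-d\omega_k,\qquad\|\mathbf x'-\mathbf x\|\le2d\sqrt{S_{k+1}}. \tag{3}$$
The estimates are uniform in $\mathcal Q$ and $d$.

*Proof.* Let $m$ be least such that $r:=d\sqrt{S_m}\ge n$. Then $r=O(n)$ and $m=O(\ln n)$. Set
$$\sigma_k^2=1-\frac{(F_k-\omega_k)^2}{S_{k+1}}=\frac{S_k+2F_k\omega_k-\omega_k^2}{S_{k+1}},\qquad L_k=\Big\lceil\frac{\sigma_k^{-(n-m)}}{4m}\Big\rceil .$$

Build a tree with its root at level $m$ and its leaves at level $0$. Each node at level $k+1$ has $L_k$ children. Label these children with independent unit vectors, uniformly distributed in the orthogonal complement of the labels of their ancestors. A leaf whose path has labels $\mathbf v_{m-1},\dots,\mathbf v_0$ represents the point $\mathbf x=d\sum_kF_k\mathbf v_k$, which has norm $r$.

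Call the leaf *good* if its labels obey the stated $\ell_\infty$ bound and
$$\langle\mathbf v',\mathbf x\rangle\le d(F_k-\omega_k)\quad\text{for every $k$ and every sibling label $\mathbf v'$ of $\mathbf v_k$.} \tag{4}$$

Given the path, $\mathbf v'$ is uniform on the unit sphere of a subspace of dimension at least $n-m+1$. The component of $\mathbf x$ in that subspace has norm $d\sqrt{S_{k+1}}$. A cap of angle $\varphi\le\pi/2$ on the sphere in $\mathbb R^j$ has relative measure at most $\sin^{j-1}\varphi$. Hence a given sibling violates (4) with probability at most $\sigma_k^{n-m}$, and (4) fails with probability at most $\sum_k(L_k-1)\sigma_k^{n-m}\le1/4$.

Each label is marginally uniform on the unit sphere of $\mathbb R^n$, so the $\ell_\infty$ bound fails with probability at most $2mn\cdot n^{-9/2}$. Thus, for large $n$, there is a tree in which at least half the leaves are good. Since $\prod_k\sigma_k^2\le\Gamma(\omega)/S_m$, the number of good leaves is at least
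$$\big(r^2/(\Gamma(\omega)d^2)\big)^{n/2}e^{-O(\ln^2n)} .$$

Suppose the paths of good leaves $\mathbf x,\mathbf x'$ first differ at level $k$. Then $\langle\mathbf v_k(\mathbf x),\mathbf x\rangle=dF_k$, and (4) for $\mathbf x'$ gives the first part of (3). The second part holds because the terms above level $k$ cancel.

Finally, translate all good leaves by a common vector, uniform in the ball of radius $r+C_0\sqrt n$. Each leaf lands in $\mathcal Q$ with probability $\mathrm{Vol}(\mathcal Q)(2\pi er^2/n)^{-n/2}e^{-O(\sqrt n)}$. Some translation retains at least the expected number of leaves, and translation preserves (3). ∎

#### Encoding and decoding for Theorem 1

Let $A=\min(P_{\rm ave},P_{\max})$. We describe an input $u_t\in[0,A]$ by $p_t=e^{-\mu_t}$, which is the mean of $b_t=\mathbb 1\{Y_t=0\}$. All such inputs are admissible.

Reserve $\lceil\ln^4n\rceil$ channel uses with input zero. On the remaining $n'$ uses, apply Lemma 4 with
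$$\mathcal Q=[e^{-\lambda-\rho A},e^{-\lambda}]^{n'},\qquad\omega_k=(k+1)^2/2,\qquad d=c_1n^{1/2-R}.$$
For a sufficiently small channel constant $c_1>0$, this gives at least $n^{Rn}$ codewords when $n$ is large. Let $\mathbf p$ be the tested codeword, with directions $\mathbf v_k$.

If $d\ge8$, the decoder accepts when $\langle\mathbf v_k,\mathbf b-\mathbf p\rangle\ge-d\omega_k/2$ for all $k$.

If $d<8$, we first allow the decoder to randomize. It draws independent uniform variables $U_k\in[0,1]$ and forms
$$\mathbf a=\sum_k\frac{U_k\mathbf v_k}{4(k+1)^2},\qquad q_t=(-1)^{Y_t}-2p_tb_t+p_t^2,\qquad\Psi=\prod_t\big(1+\mathrm i\,a_t(b_t-p_t)-a_t^2q_t\big).$$
Here $\|\mathbf a\|\le1/2$ and $q_t\in[-1,2]$. The $t$-th factor has squared modulus at most $(1+a_t^2)^2+a_t^2\le e^{3a_t^2}$, so $|\Psi|<2$. The decoder accepts with probability $(2+\operatorname{Re}\Psi)/4$.

#### Error analysis for Theorem 1

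For $d\ge8$, Hoeffding's inequality and (3) bound the total error by
$$\sum_ke^{-d^2(k+1)^4/8}+e^{-d^2/8}\le3e^{-d^2/8}\le e^{-d^2/16}.$$

Now let $d<8$, and suppose that $\mathbf p'$ is sent. Since $\mathbb E(-1)^{Y_t}=p_t'^2$, the mean of $q_t$ is $(p_t'-p_t)^2$. With $\alpha_t=a_t(p'_t-p_t)$, we obtain
$$\mathbb E[\Psi\mid\mathbf a]=\prod_t(1+\mathrm i\alpha_t-\alpha_t^2).$$
If $\mathbf p'=\mathbf p$, the acceptance probability is therefore exactly $3/4$.

Otherwise, put $\xi=\sum_t\alpha_t$ and $\sigma=\sum_t\alpha_t^2\le1/4$. The $t$-th factor has squared modulus at most $1-\frac34\alpha_t^2$, and it differs from $e^{\mathrm i\alpha_t}$ by at most $\alpha_t^2$. Consequently, the real part of the product is at most $e^{-3\sigma/8}\le1-\sigma/3$. By telescoping, it is also at most $\cos\xi+\sigma$. Averaging these two bounds with weights $3/4$ and $1/4$ gives
$$\operatorname{Re}\mathbb E[\Psi\mid\mathbf a]\le1-\tfrac14(1-\cos\xi). \tag{5}$$

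By (3), some $U_k$ has a coefficient $y$ in $\xi$ with $|y|\ge d/8$. Conditioning on the other uniform variables yields
$$\mathbb E\cos\xi\le\Big|\frac{\sin(y/2)}{y/2}\Big|\le1-\frac{\min(1,y^2)}{25}\le1-\frac{d^2}{1600}.$$
A false message is thus accepted with probability at most $3/4-d^2/25600$.

It remains to remove the randomization. Pair the reserved outputs, and read $(b_t,b_{t+1})=(0,1)$ as a zero and $(1,0)$ as a one, as in [17]. Except with probability $e^{-\Omega(\ln^4n)}$, this produces $(m+1)\lceil\ln^2n\rceil$ fair bits that are independent of the other outputs. If it does not, the decoder rejects.

Use these bits for the $U_k$ and for the final random decision, each truncated to $\lceil\ln^2n\rceil$ binary places. The value $3/4$ and the bound (5) hold for every $\mathbf a$, and truncation changes $\xi$ by at most $\sqrt n\,2^{-\ln^2n}$. The error bounds therefore change by less than any fixed power of $1/n$. We obtain a deterministic decoder with total error at most $1-d^2/30000\le e^{-d^2/30000}$. This proves the upper bound in Theorem 1. ∎

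#### Encoding and decoding for Theorem 2(b)

Assume $z_1\ge0$ and $z>1$. Apply Lemma 4 with $\mathcal Q=\Theta_n$, $d=z$, and $\omega_k=1+2(k+1)/z$. By Lemma 3,
$$\ln|\mathcal C|\ge B_n-\frac n2\ln\Gamma(\omega)-o(n).$$

As $z\to\infty$, dominated convergence gives $\Gamma(\omega)\to\Gamma(1,1,\dots)$. The identity $S_k=F_{k-1}F_k-6$ implies $(2F_k-1)/S_k\le2/F_{k-1}$ for $k\ge6$. Since $F_5=34$ and $F_{k+1}\ge\frac85F_k$, these terms sum to at most $8/51$. Therefore
$$\Gamma(1,1,\dots)\le5\cdot2\cdot\frac{49}{34}\cdot\frac{123}{98}\cdot\frac{308}{267}\cdot\frac{775}{708}\cdot e^{8/51}<26.8 .$$
Hence $\Gamma(\omega)<27$ once both errors are below an absolute constant.

To test the codeword $\boldsymbol\theta$, the decoder computes
$$D=\sum_t\big[(Y_t-\mu_t)^2-Y_t\big],\qquad D_k=\sum_tv_{k,t}\frac{Y_t-\mu_t}{\sqrt{\mu_t}}.$$
It accepts when $D\le\sqrt n(\ln n)^{1/8}$ and $D_k\ge-z_1-(k+1)$ for all $k$. The statistic $D$ is a variant of the decoding metric of [1].

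#### Error analysis for Theorem 2(b)

Suppose $\boldsymbol\theta+\boldsymbol\Delta$ is sent. Then $D$ has mean $\|\boldsymbol\mu'-\boldsymbol\mu\|^2$ and variance $O(n)$. All intensities lie in a fixed compact subset of $(0,\infty)$. The Berry–Esseen theorem therefore approximates the distribution function of each $D_k$ by a normal one, with uniform error $O(\|\mathbf v_k\|_\infty)=o(1/m)$.

For $\boldsymbol\Delta=0$, each $D_k$ has mean zero and variance one. Using Chebyshev's inequality for $D$, we bound the type I error by
$$\sum_{j\ge1}\Phi(-z_1-j)+o(1)\le\lambda_1\sum_{j\ge1}e^{-j^2/2}+o(1)\le0.76\lambda_1+o(1).$$

For the type II error, first let $\|\boldsymbol\Delta\|^2\ge\sqrt n(\ln n)^{1/4}$. By (1) and Chebyshev's inequality, the test on $D$ accepts with probability $o(1)$.

Otherwise, take $k$ as in (3). By (1),
$$\mathbb ED_k\le-z-2(k+1)+O\big(\sqrt{\ln n/n}\,\|\boldsymbol\Delta\|^2\big).$$
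If $z^2S_{k+1}\le n^{2/5}$, the last term is $o(1)$ by (3). If not, then $k=\Omega(\ln n)$, while the last term is $O((\ln n)^{3/4})$. In both cases it is at most $(k+1)/2$ for large $n$.

Moreover, $\operatorname{var}D_k=1+O(\|\mathbf v_k\|_\infty\|\boldsymbol\Delta\|)=1+o(1)$. The acceptance probability is thus at most $\Phi(-z_2-\frac12)+o(1)<\lambda_2$. All estimates are uniform over the codewords, which proves Theorem 2(b). ∎

### C. Converse Proof

#### Converse for Theorem 1

We move each codeword in the direction in which its own acceptance probability increases fastest.

**Lemma 5.** Let $\boldsymbol\theta_1,\dots,\boldsymbol\theta_L$ be the codewords of a DI code with $\epsilon_0:=1-\lambda_1-\lambda_2>0$. Their pairwise distances are at least $\epsilon_0$. Moreover, there are vectors $\mathbf g_i$ with $\|\mathbf g_i\|\le1$ such that the points $\boldsymbol\theta_i+\mathbf g_i/2$ have pairwise distances at least $\sqrt{2\epsilon_0}$.

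*Proof.* Let $\psi_{\boldsymbol\theta}\in\ell^2(\mathbb N_0^n)$ be the square root of the output distribution. Summing the Poisson series gives
$$\langle\psi_{\boldsymbol\theta},\psi_{\boldsymbol\theta'}\rangle=e^{-\|\boldsymbol\theta-\boldsymbol\theta'\|^2/8}. \tag{6}$$
Differentiating (6) shows that, along any line traversed at unit speed, $\|\dot\psi\|^2=1/4$ and $\|\ddot\psi\|^2=3/16$. The acceptance probability $f_i(\boldsymbol\theta)=\|\mathbb 1_{\mathcal D_i}\psi_{\boldsymbol\theta}\|^2$ therefore satisfies $|\dot f_i|\le2\|\dot\psi\|=1$ and $\ddot f_i\ge-2\|\ddot\psi\|\ge-1$.

Since $f_i(\boldsymbol\theta_i)-f_i(\boldsymbol\theta_j)\ge\epsilon_0$, the first claim follows. For the second, let $\mathbf g_i=\nabla f_i(\boldsymbol\theta_i)$ and $\boldsymbol\Delta=\boldsymbol\theta_j-\boldsymbol\theta_i$. Taylor's theorem for $f_i$ and $f_j$ gives
$$\epsilon_0\le-\langle\mathbf g_i,\boldsymbol\Delta\rangle+\tfrac12\|\boldsymbol\Delta\|^2,\qquad\epsilon_0\le\langle\mathbf g_j,\boldsymbol\Delta\rangle+\tfrac12\|\boldsymbol\Delta\|^2 .$$
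Adding these inequalities, we get
$$2\epsilon_0\le\|\boldsymbol\Delta\|^2+\langle\mathbf g_j-\mathbf g_i,\boldsymbol\Delta\rangle\le\big\|\boldsymbol\Delta+\tfrac12(\mathbf g_j-\mathbf g_i)\big\|^2.\qquad∎$$

Both the original and the displaced codewords lie in a ball of radius $r=\sqrt{n\bar P}+1/2$. By comparing volumes, any $L\ge n^{Rn}$ points in this ball include two at distance at most $2r/(n^R-1)$. For large $n$, the square of this distance is at most $x:=17\bar Pn^{1-2R}$.

Applied to the displaced codewords, this gives $\lambda_1+\lambda_2\ge1-x/2$. For the original codewords, (6) and Le Cam's inequality $\sum\min(P,Q)\ge\frac12(\sum\sqrt{PQ})^2$ give $\lambda_1+\lambda_2\ge\frac12e^{-x/4}$. The first bound is at least $e^{-x}$ when $x\le1$, and the second is at least $e^{-x}$ when $x\ge1$. This completes the proof of Theorem 1. ∎

#### Converse for Theorem 2

Fix $\lambda_1,\lambda_2$ as in the theorem. We need two auxiliary results. The first says that a codeword must differ from its close neighbors within a subspace of small dimension.

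**Lemma 6.** There is a sequence $\delta_n\to0$ with the following property. For large $n$, each codeword $\boldsymbol\theta$ of any $(L,n,\lambda_1,\lambda_2)$ code has a subspace $V(\boldsymbol\theta)$ of dimension at most $\ln n$ such that
$$\|P_{V(\boldsymbol\theta)}(\boldsymbol\theta'-\boldsymbol\theta)\|\ge z-\delta_n$$
for every other codeword with $\|\boldsymbol\theta'-\boldsymbol\theta\|\le1/\delta_n$ and $\|\boldsymbol\theta'-\boldsymbol\theta\|_\infty\le n^{-1/5}$.

*Proof.* See Appendix B. ∎

**Lemma 7.** Let $\mathbf X$ have finite support, and let $\boldsymbol\zeta(\mathbf X),\mathbf v(\mathbf X)\in\mathbb R^{2n}$ with $\|\mathbf v\|\le1$. Let $\mathbf W$ be an independent standard Brownian motion in $\mathbb R^{2n}$, and put $\mathbf Z_\tau=\boldsymbol\zeta(\mathbf X)+\mathbf W_\tau/\sqrt n$. Let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$ given $\mathbf Z_\tau$. For fixed $0<\tau_1<\tau_2$, the average of
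$$\mathbb E\big|\big\langle\mathbf v(\mathbf X),\ \boldsymbol\zeta(\mathbf X')-\mathbb E[\boldsymbol\zeta(\mathbf X')\mid\mathbf X]\big\rangle\big|$$
over $1/\tau$ uniform in $[1/\tau_2,1/\tau_1]$ is $O(n^{-1/10})$. The implied constant depends only on $\tau_1,\tau_2$.

*Proof.* See Appendix C. ∎

Take any sequence of $(L,n,\lambda_1,\lambda_2)$ codes, and let $\mathbf X\in\Theta_n$ be a uniformly random codeword. Fix $0<\varepsilon<\min(1,z)$. For a displacement $\mathbf g=\mathbf g(\mathbf X)\in\mathbb R^n$, introduce the auxiliary Gaussian observation
$$\mathbf Z_\tau=(\mathbf X+\mathbf g+\mathbf N_\tau,\ \varepsilon\mathbf g+\tilde{\mathbf N}_\tau),\qquad(\mathbf N_\tau,\tilde{\mathbf N}_\tau)=\mathbf W_\tau/\sqrt n .$$
For random vectors, write $|\mathbf f|^2=\mathbb E\|\mathbf f\|^2$ and $(\mathbf f,\mathbf f')=\mathbb E\langle\mathbf f,\mathbf f'\rangle$. In particular, $|\mathbf N_\tau|^2=\tau$.

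Let $I(\mathbf g,\tau)=I(\mathbf X;\mathbf Z_\tau)/n$. The I-MMSE identity [13] states that the derivative of the mutual information with respect to the signal-to-noise ratio $n/\tau$ is half the minimum mean-square error of the signal. Here it reads
$$-2\tau^2\partial_\tau I(\mathbf g,\tau)=\tau-\big|\mathbb E[\mathbf N_\tau\mid\mathbf Z_\tau]\big|^2+\varepsilon^2\big|\mathbf g-\mathbb E[\mathbf g\mid\mathbf Z_\tau]\big|^2. \tag{7}$$

The conditional expectations $\Xi=\mathbb E[\,\cdot\mid\mathbf X]$ and $\Pi=\mathbb E[\,\cdot\mid\mathbf Z_\tau]$ are orthogonal projections. On the range of $\Xi$, the operator $H=\Xi\Pi\Xi$ has spectrum in $[0,1]$. The operator $M_2=\Xi\Pi(1-\Xi)$ satisfies
$$M_2M_2^*=H-H^2,\qquad\text{so}\qquad\|M_2\|\le\tfrac12. \tag{8}$$

**Lemma 8.** Fix $s>0$, and suppose $\max_t\mathbb Eg_t^4=O(n^{-2})$. One can choose $\tau\in[e^\varepsilon s,e^{2\varepsilon}s]$ and a set $\mathcal A$ of codewords such that, with $\mathbf N=\mathbf N_\tau$, $\mathbf N^{\mathcal A}=\mathbb 1\{\mathbf X\in\mathcal A\}\mathbf N$ and $p=\Pr(\mathbf X\notin\mathcal A)$,
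$$|\Xi(1-\Pi)\mathbf g-\Xi\Pi\mathbf N|^2\ge(z-\varepsilon)^2p,\qquad|\Pi\mathbf N^{\mathcal A}-\mathbf N^{\mathcal A}|\to0. \tag{9}$$

*Proof.* For $\boldsymbol\zeta=(\mathbf X+\mathbf g,\varepsilon\mathbf g)$ we have $\langle\mathbf v,\mathbf X'\rangle=\langle(\mathbf v,-\mathbf v/\varepsilon),\boldsymbol\zeta(\mathbf X')\rangle$. Apply Lemma 7, after normalization, to each vector of an orthonormal basis of $V(\mathbf X)$, and sum. We obtain a $\tau$ in the stated interval for which
$$\mathbb E\big\|P_{V(\mathbf X)}(\mathbf X'-\mathbb E[\mathbf X'\mid\mathbf X])\big\|=O(n^{-1/10}\ln n). \tag{10}$$

Let $\mathbf w(\mathbf X)=\mathbb E[\mathbf X'\mid\mathbf X]-\mathbf X$. Since $\mathbf X+\mathbf g+\mathbf N$ is observed, $\Pi\mathbf X-\mathbf X=(1-\Pi)(\mathbf g+\mathbf N)$. Applying $\Xi$ and using $\Xi\mathbf N=0$ gives $\mathbf w=\Xi(1-\Pi)\mathbf g-\Xi\Pi\mathbf N$. The first part of (9) thus holds for $\mathcal A=\{\|\mathbf w\|<z-\varepsilon\}$.

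The difference $\mathbf X'-\mathbf X$ is a difference of two vectors, each distributed as $\mathbf g+\mathbf N$. By the fourth-moment assumption and Markov's inequality, it meets both size conditions of Lemma 6 with probability $1-o(1)$. On $\{\mathbf X\in\mathcal A\}$, (10) shows that its projection onto $V(\mathbf X)$ has norm at most $z-\varepsilon/2$, except with probability $o(1)$. Lemma 6 now gives
$$\Pr(\mathbf X\in\mathcal A,\ \mathbf X'\ne\mathbf X)\to0 .$$

The vector $\mathbf N^{\mathcal A}$ is a function of $(\mathbf X,\mathbf Z_\tau)$. The quantity $2|\mathbf N^{\mathcal A}-\Pi\mathbf N^{\mathcal A}|^2$ is its mean squared change when $\mathbf X$ is replaced by $\mathbf X'$. It changes only if $\mathbf X\ne\mathbf X'$ and one of the two lies in $\mathcal A$. By symmetry, this event has probability $o(1)$. Since $\mathbb E\|\mathbf N\|^4=O(1)$, the second part of (9) follows. ∎

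We now prove Theorem 2(a) in three steps.

*Step 1: Noise energy below $4z^2$.* Take $\mathbf g=0$, in which case $\varepsilon$ has no effect on the observation. Given $s<4z^2$, choose $\varepsilon$ so that $e^{2\varepsilon}s<4(z-\varepsilon)^2$, and apply Lemma 8.

Since $\Xi\mathbf N=\Xi\mathbf N^{\mathcal A}=0$, we have $\Xi\Pi\mathbf N=M_2(\mathbf N-\mathbf N^{\mathcal A})+o(1)$. Also, $|\mathbf N-\mathbf N^{\mathcal A}|^2=\tau p$. By (8) and (9),
$$(z-\varepsilon)^2p\le\tau p/4+o(1).$$
Hence $p\to0$, and so $|\mathbf N-\Pi\mathbf N|\to0$. The mean-square error of $\mathbf X$ therefore vanishes at noise energy $\tau$, and by monotonicity also at $s$.

Let $s_0=\min(\epsilon_0^2/16,z^2)$. By the minimum distance in Lemma 5, $\mathbf X$ can be decoded from $\mathbf Z_{s_0}$ with error probability $e^{-\Omega(n)}$. The same distance bound gives $\ln L=O(n\ln n)$. Fano's inequality, followed by (7) and dominated convergence, yields
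$$\tfrac1n\ln L\le I(0,s_0)+o(1)=I(0,4z^2)+o(1). \tag{11}$$

*Step 2: Noise energy above $4z^2$.* Fix $K>8z^2$ and a small $\varepsilon$. Constants in $O(\varepsilon)$ below depend only on $z$ and $K$. For $s_1:=4z^2e^{\varepsilon}\le s\le K$, let $T(s)=\min(2s-8z^2,\,s)$. Let $\operatorname{av}$ denote the average over $\tau\in[s,e^\varepsilon s]$ with respect to $d\tau/(\varepsilon\tau)$. Define
$$G(s)=\max_{\mathbf g}\Big\{\operatorname{av}I(\mathbf g,\tau)-\frac{|\mathbf g|^2}{2T(s)}\Big\}.$$
The maximum exists because the codebook is finite and $I$ is continuous and bounded.

The gradient of the log-density of $\mathbf Z_\tau$ is $-(n/\tau)\mathbb E[(\mathbf N_\tau,\tilde{\mathbf N}_\tau)\mid\mathbf Z_\tau]$. Differentiating the entropy of $\mathbf Z_\tau$ thus shows that the gradient of $I$ in $\mathbf g$ is $\tau^{-1}\Xi\,\mathbb E[\mathbf N_\tau+\varepsilon\tilde{\mathbf N}_\tau\mid\mathbf Z_\tau]$. Every maximizer therefore satisfies
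$$\mathbf g=\alpha\,\Xi\boldsymbol\beta,\qquad\alpha=\frac{T(s)}s\in(0,1],\qquad\boldsymbol\beta=\operatorname{av}\frac s\tau\,\mathbb E[\mathbf N_\tau+\varepsilon\tilde{\mathbf N}_\tau\mid\mathbf Z_\tau]. \tag{12}$$

Jensen's inequality gives $|\mathbf g|^2\le2K$ and $\mathbb Eg_t^4\le12K^2/n^2$. The first bound shows that $G$ is Lipschitz on $[s_1,K]$. For almost every $s$, its derivative equals the partial $s$-derivative of the objective at a maximizer. By (7), (12), and convexity of $|\cdot|^2$,
$$-2sG'(s)\le1-\frac{|\boldsymbol\beta|^2+T'(s)|\Xi\boldsymbol\beta|^2}{s}+O(\varepsilon). \tag{13}$$

Apply Lemma 8 to the maximizer. Call the selected noise energy $\tau_0$, and let $\Pi,\mathbf N,\mathbf N^{\mathcal A},p$ refer to it. For $\tau\le\tau_0$, the observation $\mathbf Z_{\tau_0}$ is $\mathbf Z_\tau$ plus independent noise. Hence
$$\Pi\,\mathbb E[\mathbf N_\tau\mid\mathbf Z_\tau]=\Pi\mathbf N_\tau=(\tau/\tau_0)\Pi\mathbf N,$$
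and so $\Pi\boldsymbol\beta=\Pi\mathbf N+O(\varepsilon)$.

Write $\approx$ for equality up to $O(\varepsilon)+o(1)$, and put $\mathbf f=\boldsymbol\beta-\mathbf N^{\mathcal A}$. By (9),
$$(\boldsymbol\beta,\mathbf N^{\mathcal A})\approx(\Pi\boldsymbol\beta,\mathbf N^{\mathcal A})\approx(\mathbf N,\Pi\mathbf N^{\mathcal A})\approx|\mathbf N^{\mathcal A}|^2\approx s(1-p).$$
It follows that
$$|\boldsymbol\beta|^2\approx|\mathbf f|^2+s(1-p),\qquad\Xi\boldsymbol\beta=\Xi\mathbf f. \tag{14}$$

Since $\Xi\Pi\mathbf N^{\mathcal A}\to0$, we also have $\Xi\Pi\mathbf N\approx\Xi\Pi\mathbf f$. With $M_1=\alpha(1-H)-H$, the vector in the first part of (9) therefore satisfies
$$\Xi(1-\Pi)\mathbf g-\Xi\Pi\mathbf N\approx M_1\Xi\mathbf f-M_2(1-\Xi)\mathbf f .$$
The squared norm of the right side is at most
$$\Big\|\frac{M_1^2}{1+T'}+M_2M_2^*\Big\|\cdot\big(|\mathbf f|^2+T'|\Xi\mathbf f|^2\big). \tag{15}$$
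By (8), the operator norm in (15) is at most
$$\max_{0\le x\le1}\ \frac{(\alpha(1-x)-x)^2}{1+T'}+x(1-x).$$
There are two cases.

- For $s<8z^2$, we have $T'=2$, and $\alpha(1-x)-x$ lies between $-x$ and $1-2x$. These endpoints give $x-\frac23x^2\le\frac38$ and $\frac13-\frac13x(1-x)\le\frac13$.
- For $s>8z^2$, we have $T'=\alpha=1$, and the expression equals $\frac12-x(1-x)\le\frac12$.

Set $\kappa(s)=8/3$ in the first case and $\kappa(s)=2$ in the second. Then (9) and (15) give
$$|\mathbf f|^2+T'|\Xi\mathbf f|^2\ge\kappa(s)z^2p-O(\varepsilon)-o(1).$$
Substitute this and (14) into (13). Since $\kappa(s)z^2<s$, we obtain
$$-2sG'(s)\le p\Big(1-\frac{\kappa(s)z^2}s\Big)+O(\varepsilon)+o(1)\le1-\frac{\kappa(s)z^2}s+O(\varepsilon)+o(1). \tag{16}$$

*Step 3: Integration.* By (13), the function $-2sG'(s)$ is bounded above uniformly in $n$. We may therefore integrate (16) using the reverse Fatou lemma. Since
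$$\int_{4z^2}^K\frac{\kappa(s)z^2}{s^2}\,ds=\frac13+\frac14-\frac{2z^2}K,$$
we get
$$G(s_1)-G(K)\le\frac12\ln\frac K{4e^{7/12}z^2}+\frac{z^2}K+O(\varepsilon)+o(1). \tag{17}$$

At the lower endpoint, choose $\mathbf g=0$. Then (7) and (11) give $G(s_1)\ge\frac1n\ln L-\varepsilon-o(1)$.

At the upper endpoint, $G(K)\le I(\mathbf g,K)$ for a maximizer $\mathbf g$. The two blocks of $\mathbf Z_K$ are independent given $\mathbf X$, so their joint information is at most the sum of their informations. The second block contributes at most $\varepsilon^2|\mathbf g|^2/(2K)\le\varepsilon^2$ to $I$. Applying Lemma 3 to the first block gives
$$G(K)\le h+\frac12\ln\frac n{2\pi eK}+\varepsilon^2+o(1).$$

Combining the endpoint bounds with (17), we find
$$\frac{\ln L-B_n}n\le-\frac12\ln\big(4e^{7/12}\big)+\frac{z^2}K+O(\varepsilon)+o(1).$$
Let $n\to\infty$, then $\varepsilon\to0$, and finally $K\to\infty$. This completes the proof of Theorem 2. ∎

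## IV. Summary and Future Directions

For the power-constrained DTPC with positive dark current, we showed that the optimal total error is $\exp(-\Theta(n^{1-2R}))$ at every positive rate. For sufficiently small fixed errors, we also determined the logarithm of the optimal codebook size to within $0.96$ bit per channel use. Both results show that identification is more restrictive than a minimum distance condition.

The following questions remain open here:

- We have not determined the exact linear term. The constants $4e^{7/12}\approx7.17$ and $27$ in Theorem 2 are not claimed to be optimal.
- The constants in Theorem 1 do not match. It is natural to ask whether $n^{2R-1}(1-\Lambda(n,R))$ converges for $R>1/2$.
- The codebooks of Lemma 4 come from a random construction. Attaining the same linear term with efficient encoding would be useful for MC systems.

## Appendix A: Proof of Lemma 3

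Since $\bar P>(\min\mathcal J)^2$, the entropy maximizer has the form $e^{-\nu\theta^2}/Z$ on $\mathcal J$, with $\nu\ge0$. Its second moment $P_*\le\bar P$ satisfies $\nu P_*=\nu\bar P$, and $h=\nu\bar P+\ln Z$.

Under the product density, the set $\{nP_*-n^{2/3}\le\|\boldsymbol\theta\|^2\le nP_*\}\cap\mathcal J^n$ has probability tending to $1/2$. This set lies in $\Theta_n$, and the density on it is at most $e^{-nh+o(n)}$. The volume bound follows.

For the second claim, bound the entropy of $\mathbf Z$ by its cross-entropy with the product of the densities proportional to $\exp(-\nu y^2-n^{1/4}\operatorname{dist}(y,\mathcal J))$. This gives the upper bound
$$n\ln(Z+2n^{-1/4})+\nu\,\mathbb E\|\mathbf Z\|^2+n^{1/4}\,\mathbb E\|\mathbf Z-\mathbf X\|_1 .$$
Here $\mathbb E\|\mathbf Z\|^2\le n\bar P+O(\sqrt n)$ and $\mathbb E\|\mathbf Z-\mathbf X\|_1=O(\sqrt n)$. The bound is therefore at most $nh+o(n)$. ∎

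## Appendix B: Proof of Lemma 6

It suffices to prove the statement for each fixed $\delta\in(0,z)$ in place of $\delta_n$, for all large $n$. Suppose it fails for a codeword $\boldsymbol\theta$ with decoding set $\mathcal D$, along an infinite sequence of lengths.

Associate with each neighbor that meets the size conditions the vector $w_t=(\mu'_t-\mu_t)/\sqrt{\mu_t}$. By (1), uniformly over these neighbors,
$$\|\mathbf w-(\boldsymbol\theta'-\boldsymbol\theta)\|\to0,\qquad\|\mathbf w\|_\infty\to0,\qquad\|\mathbf w\|=O(1).$$
Since no subspace of dimension at most $\ln n$ works, we can successively select $\lfloor\ln n\rfloor$ such vectors, each having a projection of norm at most $z-\delta/2$ onto the span of its predecessors.

Color each pair of indices by the inner product of its vectors, rounded to a grid whose mesh tends to zero sufficiently slowly. Apply Ramsey's theorem and pass to a subsequence of lengths. We retain vectors $\mathbf w_1,\dots,\mathbf w_J$, in their original order, such that $J\to\infty$ and all inner products with distinct indices converge uniformly to one number $c$.

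Their mean $\bar{\mathbf w}$ satisfies $\|\bar{\mathbf w}\|^2\to c$ and $\langle\mathbf w_i,\bar{\mathbf w}\rangle\to c$ uniformly. In particular, $c\ge0$. If $c>0$, the projection of $\mathbf w_J$ onto the mean of its predecessors has norm tending to $\sqrt c$. In either case,
$$\sqrt c\le z-\delta/2. \tag{18}$$

Let $\ell_{\mathbf w}$ be the likelihood ratio of the intensities $\mu_t+\sqrt{\mu_t}w_t$ with respect to $\mu_t$. Take all expectations under $\boldsymbol\mu$. Summing the Poisson series gives $\mathbb E[\ell_{\mathbf w}\ell_{\mathbf w'}]=e^{\langle\mathbf w,\mathbf w'\rangle}$. Therefore
$$\mathbb E\Big(\frac1J\sum_i\ell_{\mathbf w_i}-\ell_{\bar{\mathbf w}}\Big)^2\to e^c-2e^c+e^c=0 .$$
Each neighbor is accepted with probability at most $\lambda_2$, so $\mathbb E[\ell_{\bar{\mathbf w}}\mathbb 1_{\mathcal D}]\le\lambda_2+o(1)$.

Since $\|\bar{\mathbf w}\|_\infty\to0$ and $\mu_t\ge\lambda$, Lyapunov's central limit theorem shows that
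$$\ln\ell_{\bar{\mathbf w}}=\sum_t\big[Y_t\ln(1+\bar w_t/\sqrt{\mu_t})-\sqrt{\mu_t}\,\bar w_t\big]$$
converges in distribution to $\mathcal N(-c/2,c)$. With $a=\exp(z_1\sqrt c-c/2)$, it follows that
$$\lambda_2+a\lambda_1\ge\lim\mathbb E\min(\ell_{\bar{\mathbf w}},a)=\Phi(z_1-\sqrt c)+a\lambda_1 .$$
Thus $\sqrt c\ge z_1+z_2=z$, which contradicts (18). ∎

## Appendix C: Proof of Lemma 7

Put $\gamma=n/\tau$. Let $\mathbf m_\gamma$ and $\Sigma_\gamma$ be the conditional mean and covariance of $\boldsymbol\zeta$ given $\mathbf Z_\tau$. We use the identity
$$\frac d{d\gamma}\mathbb E\Sigma_\gamma=-\mathbb E\Sigma_\gamma^2,$$
which holds for every finitely supported input [14], [15].

Given the observation at $\gamma$, the observation at $\gamma'>\gamma$ is equivalent to an additional independent observation with signal-to-noise ratio $\gamma'-\gamma$. Applying the identity with the posterior as input gives
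$$\mathbb E\Big[\int_\gamma^\infty\Sigma_{\gamma'}^2\,d\gamma'\ \Big|\ \mathbf Z_{n/\gamma}\Big]\preceq\Sigma_\gamma. \tag{19}$$

Below, integrals without limits run over $[n/\tau_2,n/\tau_1]$, and $\overline{\mathbb E}$ includes a uniform average over this interval. Using the observation itself as an estimate shows that $\mathbb E\operatorname{tr}\Sigma_{n/\tau_2}\le2\tau_2$. Hence
$$\mathbb E\int\operatorname{tr}\Sigma_\gamma^2\,d\gamma\le2\tau_2,\qquad\overline{\mathbb E}\operatorname{tr}\Sigma_\gamma^2=O(1/n). \tag{20}$$

We first bound the fluctuation around the posterior mean. By conditional independence and (20),
$$\overline{\mathbb E}\langle\mathbf v,\boldsymbol\zeta(\mathbf X')-\mathbf m_\gamma\rangle^2\le\overline{\mathbb E}\|\Sigma_\gamma\|=O(n^{-1/2}). \tag{21}$$

Next, given $\mathbf X$, the quantity $\langle\mathbf v,\mathbf m_\gamma\rangle$ is a function of a standard Gaussian vector, with gradient $\sqrt\gamma\,\Sigma_\gamma\mathbf v$. The Gaussian inequality $\mathbb E|f-\mathbb Ef|\le\sqrt{\pi/2}\,\mathbb E\|\nabla f\|$ from [18] gives
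$$\overline{\mathbb E}\big|\langle\mathbf v,\mathbf m_\gamma-\mathbb E[\mathbf m_\gamma\mid\mathbf X]\rangle\big|\le O(\sqrt n)\,\overline{\mathbb E}\|\Sigma_\gamma\mathbf v\|. \tag{22}$$

Let $\eta=n^{-2/5}$. On $\{\|\Sigma_\gamma\|>\eta\}$ we have $\|\Sigma_\gamma\mathbf v\|\le\operatorname{tr}\Sigma_\gamma^2/\eta$. By (20), this event contributes $O(n^{-1/2}/\eta)=O(n^{-1/10})$ to (22).

For the complementary event, define $Q_\gamma=\Sigma_\gamma^2\mathbb 1\{\|\Sigma_\gamma\|\le\eta\}$ and $Q=\int Q_\gamma\,d\gamma$. By (19) and (20),
$$\mathbb E\operatorname{tr}Q^2\le2\,\mathbb E\int\operatorname{tr}\Big(Q_\gamma\int_\gamma^\infty\Sigma_{\gamma'}^2\,d\gamma'\Big)d\gamma\le2\,\mathbb E\int\operatorname{tr}(Q_\gamma\Sigma_\gamma)\,d\gamma\le4\eta\tau_2 .$$
Consequently, $\overline{\mathbb E}\langle\mathbf v,Q_\gamma\mathbf v\rangle\le O(1/n)\,\mathbb E\|Q\|=O(\sqrt\eta/n)$. By the Cauchy–Schwarz inequality, this event contributes $O(\eta^{1/4})=O(n^{-1/10})$ to (22).

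Since $\mathbb E[\boldsymbol\zeta(\mathbf X')\mid\mathbf X]=\mathbb E[\mathbf m_\gamma\mid\mathbf X]$, the bounds (21) and (22) prove the lemma. ∎
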